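\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Roman{assumption}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\PALM}{\textup{\texttt{FS-P-ALM}}}
\newcommand{\ALM}{\textup{\texttt{FS-ALM}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
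\DeclareMathOperator*{\minimize}{minimize}

\title{An averaging proof of convergence for the feasible-start\\ proximal augmented Lagrangian method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adeoye, Latafat and Bemporad proved that their feasible-start proximal augmented Lagrangian method reaches an approximate KKT point of a nonconvex program in finitely many iterations. The method updates the penalties for equality and inequality constraints independently, and the main difficulty is to show that both constraint residuals are small at the same iteration. We replace the case analysis used for this purpose with one linear recursion. Summing it shows that each squared residual tends to zero on average, and hence so does their sum. This gives a short, self-contained proof of the full theorem. The proof does without one of the two growth conditions in the original statement, and it also shows that the proportion of approximate KKT points among the iterates tends to one.
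\end{abstract}

\noindent\textbf{Keywords:} augmented Lagrangian method, nonconvex optimization, adaptive penalties, KKT conditions.\\[1ex]
\textbf{2020 AMS Subject Classification:} Primary 65K05, 49M37; Secondary 90C26, 90C30.

\section{Introduction}\label{sec:intro}

This paper concerns the nonconvex program
\begin{equation}\label{eq:prob}
\begin{aligned}
\minimize_{x\in\R^n}&\quad f(x)\coloneqq f_1(x)+f_2(x)\\
\text{subject to}&\quad h(x)=0,\quad g(x)\le 0,
\end{aligned}
\end{equation}
in which $f_1$, $h$ and $g$ are smooth and $f_2$ is convex. The augmented Lagrangian method (ALM) of Hestenes \cite{Hestenes} and Powell \cite{Powell} alternates between minimizing a penalized Lagrangian and updating the multipliers. Rockafellar's proximal variant \cite{Rockafellar} also penalizes the distance to the previous iterate. For \eqref{eq:prob}, its subproblems minimize the sum of $f_2$ and
\begin{equation}\label{eq:AL}
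\calL_{\rho,\nu,\gamma}(x,\lambda,\mu;v)\coloneqq f_1(x)
+\frac{\|\lambda+\rho h(x)\|^2-\|\lambda\|^2}{2\rho}
+\frac{\|[\mu+\nu g(x)]_+\|^2-\|\mu\|^2}{2\nu}
+\frac{\|x-v\|^2}{2\gamma},
\end{equation}
where $\rho,\nu>0$ are penalty parameters and $\gamma>0$ is the proximal parameter.

Adeoye, Latafat and Bemporad \cite{ALB} proposed an inexact method of this kind, \PALM, which starts at a feasible point and adapts all three parameters. Their main result \cite[Theorem 3.1]{ALB} says that it finds an approximate Karush--Kuhn--Tucker (KKT) point after finitely many iterations. Neither a constraint qualification nor boundedness of the iterates is assumed. We give a simpler proof of that theorem.

\subsection{Motivation and contributions}

Two facts drive the analysis. First, the feasible start implies that $\rho_{k-1}\|h(x^k)\|^2=O(k)$. Second, whenever the progress test $\|h(x^k)\|_\infty\le\beta\|h(x^{k-1})\|_\infty$ fails, the method ensures that $\rho_k\ge\hat\rho\phi(k)$, where $\phi$ grows faster than linearly. With a single penalty, these facts settle the matter. Either the test eventually always succeeds and the residual decays geometrically, or it fails infinitely often and the residual vanishes along the iterations that follow a failure.

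\PALM, however, has a second residual, for the inequality constraints, with its own test and its own penalty. The same reasoning now gives two subsequences, and nothing in it forces them to meet. The proof in \cite[Lemma 4.4 and Theorem 4.5]{ALB}, which is the only one we know of, resolves this by tracking the failures of both tests, the most recent failure of each, and the indices at which runs of failures begin. It proceeds through three claims, distinguishes cases according to which index sets are finite, and treats separately the possibility that the two tests fail alternately.

Our approach is to prove that each squared residual vanishes \emph{on average}. Unlike vanishing along a subsequence, this property is preserved under addition, so the two tests never have to be compared. It follows from the recursion
\[
a_k\le\beta^2a_{k-1}+Ck\Bigl(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Bigr)+\frac{Ck}{\hat\rho\phi(k)},
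\qquad a_k\coloneqq\|h(x^k)\|_\infty^2,
\]
which holds for a constant $C$ at every iteration, whatever the outcome of the test. The middle term averages to zero because $1/\rho_k$ converges, and the last term tends to zero.

No index sets or runs of failures appear in this argument, and no upper bound on the penalties is needed. As a result, the condition $\limsup_k\phi(k+1)/\phi(k)<\infty$ of \cite{ALB} can be dropped. The conclusion also improves: the fraction of iterates that are approximate KKT points tends to one.

\subsection{Other related work}

The use of a known feasible point to bound the augmented Lagrangian goes back at least to Lu and Zhang \cite{LuZhang}; see also \cite[Ex.\ 4.12]{BMbook}. Grapiglia and Yuan \cite[Lemma 2.5]{GY} deduced from such a bound that the squared multipliers, divided by the penalty, grow at most linearly, and they paired this with a superlinear penalty schedule. Evens et al.\ \cite{Evens} relaxed their update rule for equality-constrained problems. Both \cite{GY} and \cite{Evens} use a single penalty, as do the recent safeguarded methods in \cite{BDM,LiuONeill}, so the difficulty described above does not arise there.

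Our contribution is Lemma~\ref{lem:average}. The other steps are known, and we prove them in condensed form. Lemma~\ref{lem:growth} rests on the estimate of \cite{GY}, in the proximal version of \cite[Theorem 4.2]{ALB}. The passage from small residuals to the KKT conditions follows \cite[Lemma 4.3]{ALB} and \cite[Lemma 3.1]{BM}. The summation by parts in Lemma~\ref{lem:average} is the classical one behind Kronecker's lemma, and telescoping the reciprocals of a monotone parameter sequence is familiar from regret bounds such as that of \cite{Zinkevich}.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting. The algorithm and the theorem are stated in Section~\ref{sec:algorithm}, and Section~\ref{sec:analysis} contains the entire proof. Section~\ref{sec:ALM} covers the method without the proximal term.

\subsection{Notations}

We write $\N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $[v]_+=\max\{0,v\}$. Minima, maxima and inequalities between vectors are componentwise. For a proper closed convex function $f_2$, we set $\dom f_2=\{x\mid f_2(x)<\infty\}$ and $\prox_{f_2}(u)=\argmin_x\{f_2(x)+\frac12\|x-u\|^2\}$. The only outside result we use is the nonexpansiveness of this mapping \cite{Moreau}: $\|\prox_{f_2}(u)-\prox_{f_2}(v)\|\le\|u-v\|$ for all $u,v\in\R^n$.

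\section{Assumptions and preliminaries}\label{sec:prelim}

The problem class and the notion of approximate solution are those of \cite{ALB}.

\begin{assumption}[Problem data]\label{ass:prob}
In problem \eqref{eq:prob}:
\begin{enumerate}
\item $f_1\colon\R^n\to\R$, $h\colon\R^n\to\R^p$ and $g\colon\R^n\to\R^m$ are of class $C^1$;
\item $f_2\colon\R^n\to\R\cup\{\infty\}$ is proper, closed and convex;
\item some point of $\dom f_2$ satisfies the constraints;
\item $f^\star\coloneqq\inf_{x\in\R^n}f(x)>-\infty$.
\end{enumerate}
\end{assumption}

The Lagrangian of the smooth part of \eqref{eq:prob} is $\calL(x,\lambda,\mu)\coloneqq f_1(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$.

\begin{definition}[$\varepsilon$-KKT point]\label{def:KKT}
A triple $(x,\lambda,\mu)$ with $\mu\ge0$ is an $\varepsilon$-KKT point if
\begin{gather}
\|x-\prox_{f_2}(x-\nabla_x\calL(x,\lambda,\mu))\|_\infty\le\varepsilon,\label{eq:stat}\\
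\|h(x)\|_\infty\le\varepsilon,\qquad \|[g(x)]_+\|_\infty\le\varepsilon,\qquad \mu_i=0\ \text{ whenever }g_i(x)<-\varepsilon.\label{eq:feas}
\end{gather}
\end{definition}

\section{The inexact proximal ALM}\label{sec:algorithm}

Algorithm~\ref{alg:PALM} restates \PALM{} with the abbreviations
\[
\calL_k\coloneqq\calL_{\rho_k,\nu_k,\gamma_k}(\,\cdot\,,\lambda^k,\mu^k;x^k),\qquad
F_k\coloneqq\calL_k+f_2,\qquad
E^{k+1}\coloneqq\min\bigl\{-g(x^{k+1}),\tfrac1{\nu_k}\mu^k\bigr\}.
\]
The vector $E^0\in\R^m$, which enters only the first test in Step~6, is arbitrary.

\begin{algorithm}[ht]
\caption{\PALM{} \cite[Algorithm 1]{ALB}}\label{alg:PALM}
\begin{algorithmic}[1]
\setlength\itemsep{0.5ex}
\Require $x^0\in\dom f_2$ with $h(x^0)=0$, $g(x^0)\le0$; \ $\lambda^0\in\R^p$; \ $\mu^0\in\R^m$ with $\mu^0\ge0$
\Statex $\rho_0,\nu_0,\gamma_0,\hat\rho,\hat\nu,\hat\gamma,\delta>0$; \ $\beta\in(0,1)$; \ $\xi_1,\xi_2\ge1$
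\Statex tolerances $\tau_k>0$ with $\tau_k\to\tau\ge0$; \ functions $\phi,\phi_\gamma\colon\N\to(0,\infty)$
\Statex \textbf{For} $k=0,1,2,\dots$
\State $\hat x^k=x^k$ if $F_k(x^k)\le f(x^0)+\frac1{2\gamma_k}\|x^0-x^k\|^2$, and $\hat x^k=x^0$ otherwise
\State Approximately minimize $F_k$ from $\hat x^k$ to obtain $x^{k+1}\in\dom f_2$ with
\Statex \qquad$\|x^{k+1}-\prox_{f_2}(x^{k+1}-\nabla\calL_k(x^{k+1}))\|_\infty\le\tau_k$
\State $\lambda^{k+1}=\lambda^k+\rho_kh(x^{k+1})$
\State $\mu^{k+1}=[\mu^k+\nu_kg(x^{k+1})]_+$
\State $\rho_{k+1}=\rho_k$ if $\|h(x^{k+1})\|_\infty\le\beta\|h(x^k)\|_\infty$, and $\rho_{k+1}=\max\{\xi_1\rho_k,\hat\rho\phi(k+1)\}$ otherwise
\State $\nu_{k+1}=\nu_k$ if $\|E^{k+1}\|_\infty\le\beta\|E^k\|_\infty$, and $\nu_{k+1}=\max\{\xi_2\nu_k,\hat\nu\phi(k+1)\}$ otherwise
\State $\gamma_{k+1}=\max\{\delta\|x^0-x^{k+1}\|^2,\hat\gamma\phi_\gamma(k+1)\}$
\end{algorithmic}
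\end{algorithm}

The penalties $\rho_k$ and $\nu_k$ never decrease, $\mu^k\ge0$ for all $k$, and Steps~3 and~4 can be written as
\begin{equation}\label{eq:increments}
\lambda^{k+1}-\lambda^k=\rho_kh(x^{k+1}),\qquad \mu^{k+1}-\mu^k=-\nu_kE^{k+1}.
\end{equation}
As in \cite[Lemma 4.1]{ALB}, Step~2 is understood to be carried out by a descent method, meaning that
\begin{equation}\label{eq:descent}
F_k(x^{k+1})\le F_k(\hat x^k).
\end{equation}

\begin{assumption}[Superlinear growth]\label{ass:growth}
$k/\phi(k)\to0$ and $k/\phi_\gamma(k)\to0$ as $k\to\infty$.
\end{assumption}

Assertions (i)--(iii) below are those of \cite[Theorem 3.1]{ALB}, where the ratios $\phi(k+1)/\phi(k)$ and $\phi_\gamma(k+1)/\phi_\gamma(k)$ are also assumed to be bounded. The final sentence is a by-product of our proof.

\begin{theorem}[$\varepsilon$-KKT termination]\label{thm:main}
Under Assumptions~\ref{ass:prob} and~\ref{ass:growth}, the iterates of \PALM{} satisfy:
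\begin{enumerate}
\item $\frac1{\gamma_k}\|x^{k+1}-x^k\|\to0$;
\item $r_k\coloneqq\frac1{\rho_k^2}\|\lambda^{k+1}-\lambda^k\|^2+\frac1{\nu_k^2}\|\mu^{k+1}-\mu^k\|^2$ tends to zero along an infinite subsequence;
\item for every $\varepsilon>\tau$, some iterate $(x^k,\lambda^k,\mu^k)$ is an $\varepsilon$-KKT point.
\end{enumerate}
In fact, for every $\varepsilon>\tau$, all but $o(N)$ of the first $N$ iterates are $\varepsilon$-KKT points as $N\to\infty$.
\end{theorem}

\begin{remark}[The descent condition]
Condition \eqref{eq:descent} is not repeated in the statement of \cite[Theorem 3.1]{ALB}, but the proof there relies on it, and the residual test in Step~2 alone would not suffice. To see this, take $n=p=m=1$, $f_1=f_2=0$, $h(x)=x(2-x)$ and $g\equiv-1$, with $x^0=\mu^0=\tau=0$ and $\lambda^0=\gamma_0=\tau_0=1$. Since $\nabla\calL_k(1)=(1-x^k)/\gamma_k$, the sequence $x^1=x^2=\dots=1$ passes every residual test. Yet $\nabla_x\calL(x^0,\lambda^0,\mu^0)=2$ and $h(x^k)=1$ for $k\ge1$, so no iterate is an $\varepsilon$-KKT point with $\varepsilon<1$.
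\end{remark}

\section{Convergence analysis}\label{sec:analysis}

Assumptions~\ref{ass:prob} and~\ref{ass:growth} are in force throughout this section. We first record what the feasible start provides.

\begin{lemma}[Linear growth]\label{lem:growth}
There is a constant $C>0$ such that, for all $k\in\N$,
\begin{equation}\label{eq:growth}
\tfrac1{\gamma_k}\|x^{k+1}-x^k\|^2+\rho_k\|h(x^{k+1})\|^2+\nu_k\|E^{k+1}\|^2\le C(k+1).
\end{equation}
\end{lemma}

\begin{proof}
Since $h(x^0)=0$ and $0\le[\mu^k+\nu_kg(x^0)]_+\le\mu^k$, the two penalty terms of $\calL_k$ in \eqref{eq:AL} are nonpositive at $x^0$. Hence, whichever point Step~1 selects,
\[
F_k(x^{k+1})\le F_k(\hat x^k)\le f(x^0)+\tfrac1{2\gamma_k}\|x^0-x^k\|^2\le f(x^0)+\tfrac1{2\delta}.
\]
The first inequality is \eqref{eq:descent}, and the last follows from Step~7 (it is trivial for $k=0$). Put $V_k\coloneqq\frac1{\rho_k}\|\lambda^k\|^2+\frac1{\nu_k}\|\mu^k\|^2$ and $c\coloneqq2(f(x^0)-f^\star)+\frac1\delta$. By \eqref{eq:AL} and Steps~3 and~4,
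\begin{equation}\label{eq:energy}
\tfrac1{\gamma_k}\|x^{k+1}-x^k\|^2+\tfrac1{\rho_k}\|\lambda^{k+1}\|^2+\tfrac1{\nu_k}\|\mu^{k+1}\|^2
=V_k+2\bigl(F_k(x^{k+1})-f(x^{k+1})\bigr)\le V_k+c.
\end{equation}
The left-hand side is at least $V_{k+1}$ because the penalties never decrease, so $V_k\le V_0+ck$. By \eqref{eq:increments}, \eqref{eq:energy} and $\|u-v\|^2\le2\|u\|^2+2\|v\|^2$, the left-hand side of \eqref{eq:growth} is at most $2(V_k+c)+2V_k$. We may therefore take $C=4(V_0+c)$.
\end{proof}

The next lemma is the only place where the progress tests are used.

\begin{lemma}[The residuals vanish on average]\label{lem:average}
As $N\to\infty$,
\[
\sum_{k=1}^N\bigl(\|h(x^k)\|^2+\|E^k\|^2\bigr)=o(N).
\]
\end{lemma}

\begin{proof}
Let $a_k\coloneqq\|h(x^k)\|_\infty^2$ and $s_k\coloneqq\frac1{\rho_k}-\inf_j\frac1{\rho_j}$. The sequence $(s_k)$ is nonincreasing and tends to zero. For every $k\ge1$,
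\begin{equation}\label{eq:recursion}
a_k\le\beta^2a_{k-1}+Ck(s_{k-1}-s_k)+\frac{Ck}{\hat\rho\phi(k)}.
\end{equation}
Indeed, all three terms on the right are nonnegative, so this is clear if $a_k\le\beta^2a_{k-1}$. Otherwise, Step~5 gives $\rho_k\ge\hat\rho\phi(k)$, and \eqref{eq:recursion} follows from Lemma~\ref{lem:growth}:
\[
a_k\le\frac{Ck}{\rho_{k-1}}=Ck(s_{k-1}-s_k)+\frac{Ck}{\rho_k}.
\]
Now sum \eqref{eq:recursion} over $k=1,\dots,N$. Since $\sum_{k=1}^Nk(s_{k-1}-s_k)=\sum_{k=1}^Ns_{k-1}-Ns_N$ and $s_N\ge0$, we obtain
\[
(1-\beta^2)\sum_{k=1}^Na_k\le a_0+C\sum_{k=1}^N\Bigl(s_{k-1}+\frac{k}{\hat\rho\phi(k)}\Bigr).
\]
The summand on the right tends to zero, so $\sum_{k=1}^N\|h(x^k)\|_\infty^2=o(N)$. The same argument with $E^k$, $\nu_k$, $\hat\nu$ and Step~6 gives $\sum_{k=1}^N\|E^k\|_\infty^2=o(N)$. Adding the two estimates proves the lemma, as the norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are equivalent.
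\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $k\ge1$, Lemma~\ref{lem:growth} and Step~7 give
\[
\frac{\|x^{k+1}-x^k\|^2}{\gamma_k^2}\le\frac{C(k+1)}{\hat\gamma\phi_\gamma(k)}\to0.
\]

(ii) By \eqref{eq:increments}, $r_k=\|h(x^{k+1})\|^2+\|E^{k+1}\|^2$. Lemma~\ref{lem:average} thus says that $\sum_{k<N}r_k=o(N)$, which forces $\liminf_kr_k=0$.

(iii) Fix $\varepsilon>\tau$ and write $z^k\coloneqq(x^k,\lambda^k,\mu^k)$. Differentiating \eqref{eq:AL} and using Steps~3 and~4 yields $\nabla\calL_k(x^{k+1})=\nabla_x\calL(z^{k+1})+\frac1{\gamma_k}(x^{k+1}-x^k)$. By Step~2 and the nonexpansiveness of $\prox_{f_2}$,
\[
\|x^{k+1}-\prox_{f_2}(x^{k+1}-\nabla_x\calL(z^{k+1}))\|_\infty\le\tau_k+\tfrac1{\gamma_k}\|x^{k+1}-x^k\|.
\]
The right-hand side tends to $\tau$ by (i), so $z^{k+1}$ satisfies \eqref{eq:stat} for all large $k$.

Next, $g_i(x^{k+1})\le-E_i^{k+1}$ by the definition of $E^{k+1}$, with equality if $\mu_i^{k+1}>0$. Hence $z^{k+1}$ satisfies \eqref{eq:feas} whenever $r_k\le\varepsilon^2$. The number of indices $k<N$ with $r_k>\varepsilon^2$ is at most $\varepsilon^{-2}\sum_{k<N}r_k=o(N)$. This proves the final assertion of the theorem, and with it (iii).
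\end{proof}

\begin{remark}[Block penalties]
An extension to block-diagonal penalties is mentioned without proof in \cite[Remark 3.3(i)]{ALB}. Suppose that $h$ and $g$ are split into any number of blocks, each with its own penalty and its own copy of Step~5 or~6. The argument above applies directly: in Lemma~\ref{lem:growth} the penalty terms become sums over the blocks, and in Lemma~\ref{lem:average} the recursion \eqref{eq:recursion} is summed once for each block.
\end{remark}

\section{The inexact ALM as a limiting case}\label{sec:ALM}

The nonproximal method \ALM{} of \cite[Section 5]{ALB} arises from Algorithm~\ref{alg:PALM} by deleting Step~7 and the terms containing $1/\gamma_k$ in $\calL_k$ and in Step~1. We keep the other requirements, including $\hat\rho,\hat\nu>0$ and \eqref{eq:descent}.

\begin{corollary}[$\varepsilon$-KKT termination without the proximal term]
If Assumption~\ref{ass:prob} holds and $k/\phi(k)\to0$, then the iterates of \ALM{} satisfy \textup{(ii)}, \textup{(iii)} and the final assertion of Theorem~\ref{thm:main}.
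\end{corollary}

\begin{proof}
Replace $1/\gamma_k$ and $1/\delta$ by zero throughout Section~\ref{sec:analysis}, and take any positive $C\ge4(V_0+c)$. Assertion (i) becomes trivial, and the remaining steps are unchanged.
\end{proof}

\section{Conclusions}

The convergence theorem for \PALM{} follows from the known linear bound on the weighted residuals and the recursion \eqref{eq:recursion}. Only two properties of the penalty rule enter the proof: the penalties never decrease, and after a failed test the corresponding penalty is at least a fixed superlinear function of the iteration count. The theorem therefore holds for every update rule with these two properties.

\end{document}
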